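# DP-FoldBN: Batch Normalization at the optimal rate in differentially private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) keeps training records at the clients, and Differential Privacy (DP) limits what the clients' messages reveal about them. Batch Normalization (BN) is usually removed from privately trained networks, because it makes the gradient of every record depend on all the others. Quintana et al., who introduced control variates for BN statistics, left their combination with DP open. We show that BN can be kept without changing the optimal rate. Our algorithm, DP-FoldBN, applies to ReLU networks and needs no trusted server, public data, or bound on heterogeneity. With $N$ clients and $\rho$-concentrated DP, it reaches a $(\delta,\eta)$-Goldstein stationary point of the centralized BN objective from $\tilde O\big(\sqrt{Nd_{\rm eff}/(\rho\delta\eta^3)}\big)$ records, for $\delta=O(\eta)$. Here $d_{\rm eff}$ is the number $d$ of parameters plus a term proportional to the number of BN channels. We also prove that $\tilde\Omega\big(\sqrt{Nd/(\rho\delta\eta^3)}\big)$ records are necessary, even without BN, for every protocol that evaluates the losses at a subexponential number of public points.

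## 1 Introduction

In Federated Learning, several institutions train one model by exchanging messages with a server [1]. Those messages can disclose individual records. The standard protection is to clip the gradient of each record and add Gaussian noise to the sum [2]. This works because replacing one record changes only one term of the sum.

Batch Normalization [3] destroys that property. Replacing one of $n$ records moves the statistics of a layer by about $1/n$, which changes the activations of every other record. A constant fraction of the ReLU gates may then switch, so the sensitivity of the gradient need not decrease with $n$ at all. Private training therefore commonly replaces BN by a batch-independent layer [4, 5].

We ask how many records are needed to train a BN network privately on heterogeneous clients. The target is the objective of centralized training, in which statistics are computed on the pooled data and gradients are propagated through them.

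### 1.1 Related work

**Batch Normalization in Federated Learning.** Wang et al. [6] showed that both the statistics and their gradients matter for convergence, and proposed FedTAN, which aggregates them layer by layer. Quintana et al. [7] proposed BN-SCAFFOLD, which corrects local statistics with control variates, and named DP as a direction for future work. Both analyses assume Lipschitz gradients, which excludes ReLU, and neither provides privacy. Private FL for losses that are sums over records is studied in [8, 9]. As in [9], we do not trust the server.

**Batch Normalization and Differential Privacy.** Davody et al. [10] compute the statistics on public data. Tramèr and Boneh [11] normalize fixed features with privately estimated moments. Van Dijk and Nguyen [12] discuss noisy statistics and the clipping of whole batch gradients. We know of no earlier private method with a convergence rate for the pooled objective of a deep ReLU network with BN.

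**Private nonsmooth optimization.** Goldstein stationarity is the usual criterion for nonsmooth nonconvex losses [13], and Cutkosky et al. [14] attain it through online learning. Private algorithms for sums over records were given by Zhang et al. [15] and improved by Kornowski et al. [16]. The lower bound of Arora et al. [17] is of order $\sqrt d/\eta$ at constant privacy, and does not grow as $\delta$ decreases. Menart and Nikolov [18] bound the number of oracle calls in a related model with private oracles.

Our upper bound uses the method of [14], the nested formulation of BN [19], individual privacy accounting [20], and the idea of privatizing differences [17]. Our lower bound uses hidden random directions, as in [21], and padding with uninformative records, as in [22].

### 1.2 Contributions

- We propose DP-FoldBN and bound the number of records it needs (Theorem 3.1). Privacy holds for every dataset. The effect of BN is an additive term in the dimension.
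- We prove a lower bound for protocols with public query points (Theorem 3.2). It matches the upper bound in accuracy, privacy level and number of clients, up to logarithms. Without BN it also matches in the dimension.
- We show that the form of the output matters (Proposition 3.3). DP-FoldBN publishes the network used at inference. Publishing stationary BN weights instead requires $\Omega(1/\delta)$ records, compared with our $\tilde O(1/\sqrt\delta)$.

## 2 Batch Normalization in private Federated Learning

### 2.1 Batch Normalization

Consider a network with $m$ normalized channels arranged in $D$ BN layers. At inference, channel $j$ maps its input $y_j$ to $a_jy_j+b_j$. We call $\theta=(W,a,b)\in\mathbb R^d$ the *folded* parameters, where $W$ contains all other weights.

For a record $z$, let $\ell(\theta;z)\ge0$ be its loss. Let $h_j(\theta;z)\in\mathbb R^2$ be the average of $(y_j,y_j^2)$ over spatial positions. We use only two properties of the architecture:

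1. $\ell$ and $h$ are locally Lipschitz in $\theta$.
2. The block $h_l$ of layer $l$ depends on $(a,b)$ only through earlier layers.

Convolutions, ReLU, pooling and skip connections are thus allowed. We write $\bar\ell$ and $\bar h$ for averages over all records of all clients.

BN trains the weights $w=(W,\alpha,\beta)$. Given statistics $s=(\mu_j,q_j)_{j\le m}$, these are folded channel by channel:

$$
\Gamma(w,s)=\Big(W,\ \frac{\alpha}{\sigma(s)},\ \beta-\frac{\alpha\mu}{\sigma(s)}\Big),\qquad \sigma(s)=\sqrt{q-\mu^2+\epsilon},\qquad\epsilon>0.
$$

Noise can make $q-\mu^2$ negative, so we continue $\sigma$ as a positive $C^1$ function on the region $q-\mu^2<-\epsilon/2$. The inverse of $\Gamma(\cdot,s)$ is $U(\theta,s)=(W,\,a\sigma(s),\,b+a\mu)$.

For an *offset* $u\in\mathbb R^{2m}$, let $S(w,u)$ be the solution of

$$
s=\bar h(\Gamma(w,s))+u. \tag{1}
$$

It is unique and is computed layer by layer. Set

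$$
\Theta(w,u)=\Gamma(w,S(w,u)),\qquad \Phi(w,u)=\bar\ell(\Theta(w,u)),\qquad F(w)=\Phi(w,0).
$$

Then $F$ is the centralized full-batch BN objective. Every folded network $\theta$ is the BN network, with exact pooled statistics, of the unique weights

$$
\Psi(\theta)=U(\theta,\bar h(\theta)).
$$

To describe backpropagation, let

$$
\mathcal L(w,s,\lambda;z)=\ell(\Gamma(w,s);z)+\langle\lambda,h(\Gamma(w,s);z)\rangle .
$$

The backward pass solves $\lambda=\frac1n\sum_z\nabla_s\mathcal L(w,s,\lambda;z)$ from the last layer to the first. With this $\lambda$, the vector $\nabla_{(w,s)}\mathcal L$ is the contribution of record $z$ to the gradients of the weights and statistics.

### 2.2 Federated Learning setting

There are $N$ clients holding $n$ records in total, partitioned arbitrarily. Dataset sizes are public. The *transcript* consists of all messages and public random choices.

A protocol is $\rho$-zCDP (zero-concentrated DP) [23] if the following holds. Whenever two datasets differ by replacing one record, the laws of their transcripts have Rényi divergence of order $t$ at most $t\rho$, for every $t>1$. This implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$.

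We measure stationarity by

$$
\|\nabla F(w)\|_\delta=\operatorname{dist}\big(0,\ \operatorname{conv}\{\nabla F(w'):\|w'-w\|\le\delta\}\big),
$$

where $w'$ ranges over points of differentiability. The point $w$ is *$(\delta,\eta)$-stationary* if $\|\nabla F(w)\|_\delta\le\eta$.

Training $\bar\ell$ directly would discard the geometry of BN, and a nonsmooth change of variables need not preserve this criterion. For example, $|b+|W||-W/2$ is $(\delta,0)$-stationary at the origin. In the variables $(W,b+|W|)$, all its gradients have first coordinate $-1/2$.

### 2.3 Private passes

Clients access their data through one primitive, $\mathrm{Pass}(f_1,f_2,\dots;C,\nu)$. Each $f_l(z)$ is a vector computed from one record and the transcript so far.

At stage $l$, a client shortens $f_l(z)$ if necessary, so that the squared norms of the vectors contributed by $z$ during this pass sum to at most $C^2$. It sums these vectors over its records, divides by $n$, adds $\mathcal N(0,\frac{\nu^2}{N}I)$ noise, and sends the result. The server publishes the sum of the messages.

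If nothing is shortened, the answer is the pooled average plus $\mathcal N(0,\nu^2I)$ noise. A pass contributes $2NC^2/(n^2\nu^2)$ to $\rho$, whatever its number of stages (Lemma B.2).

## 3 Convergence of private DNNs with BN

### 3.1 Assumptions for convergence analysis

Let $\theta^0$ be a public initial network, and let $\Delta>0$ satisfy $\Delta\ge\bar\ell(\theta^0)$. Fix constants $G>0$ and $A,\Lambda,M\ge1$, and put $\bar u=1/(10A^3)$.

A pair $(w^\circ,u^\circ)$ is *admissible* if $\Phi(w^\circ,u^\circ)\le61\Delta$ and $\|u^\circ\|_\infty<\bar u$. Its *cell* is the convex set

$$
\{(w,u):\ \|w-w^\circ\|<\delta,\ \|u-u^\circ\|<\delta,\ \|u\|_\infty<\bar u\}.
$$

A pair $(w,u)$ is *regular* if $\ell(\cdot;z)$ and $h(\cdot;z)$ are differentiable at $\Theta(w,u)$ for every record in the dataset.

**Assumption 3.1 (Bounds near a sublevel set).** On the cell of every admissible pair, and for every record $z$ in the dataset:

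1. $|\alpha_j|\le A$, $\ \|h(\Theta(w,u);z)\|_\infty\le A$, and $\sigma(\bar h_j(\Theta(w,u)))\ge1/A$.
2. $S$ is $M$-Lipschitz.
3. At regular pairs, the Jacobian of $(w,s)\mapsto h(\Gamma(w,s);z)$ at $s=S(w,u)$ has operator norm at most $\Lambda$.
4. At regular pairs, $\|\nabla_{(w,s)}\mathcal L(w,S(w,u),\lambda;z)\|\le G$, where $\lambda$ is given by the exact backward pass.

Without BN, only item 4 remains, and it is the usual bound on per-record gradients. Item 2 is the analogue of the Lipschitz assumption on statistics in [7]. No continuity of gradients or similarity of clients is required.

Such constants exist for standard ReLU networks with bounded data and weight decay. Indeed, the weights $\Psi(\theta)$ satisfy

$$
\alpha_j^2+\beta_j^2=\overline{(a_jy_j+b_j)^2}+\epsilon a_j^2,
$$

so weight decay on $w$ can be included in $\ell$. A bound on $\bar\ell(\theta)$ then bounds $\Psi(\theta)$, and hence $\theta$, layer by layer. For $\delta\le1$, all cells lie in a bounded set that does not depend on the dataset. On that set the maps above are uniformly Lipschitz.

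### 3.2 Convergence theorem

**Theorem 3.1.** *Let $0<\eta\le G$ and*

$$
0<\delta\le\min\Big\{\frac\Delta G,\ \frac{\sqrt m\,\eta}{MG},\ \frac{m\,\eta}{M^2\Delta}\Big\}. \tag{2}
$$

*With the parameters of Appendix A, DP-FoldBN performs $T=O(\Delta G^2/(\delta\eta^3))$ gradient steps. Put*

$$
d_{\rm eff}=d+c_A\Lambda^2M^2\,m\log(400mT),
$$

*where $c_A$ is a fixed polynomial in $A$.*

1. *For all datasets, the protocol is $(8NTd_{\rm eff}/n^2)$-zCDP.*
2. *Under Assumption 3.1, its output $\hat\theta$ satisfies $\|\nabla F(\Psi(\hat\theta))\|_\delta\le\eta$ with probability at least $3/4$.*

*In particular, for an absolute constant $C$, both $\rho$-zCDP and $(\delta,\eta)$-stationarity are obtained when*

$$
n\ \ge\ C\,G\sqrt{\frac{N\,d_{\rm eff}\,\Delta}{\rho\,\delta\,\eta^3}}. \tag{3}
$$

*If $m=0$, the last two conditions in (2) are dropped and $d_{\rm eff}=d$.*

The published network therefore computes exactly the same function as a nearly stationary BN network equipped with the true pooled statistics. The weights $\Psi(\hat\theta)$ of that network are never computed. Theorem 3.1 is proved in Appendix C.

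### 3.3 Lower bounds

**Definition 1.** A protocol has *$Q$ public queries* if clients access their losses only through local information, such as values and derivatives, at no more than $Q$ points written in the transcript. The output counts as one of these points. Clients have independent private randomness. Messages, computation and the number of rounds are unrestricted.

This includes noisy gradient methods and their variance-reduced and zeroth-order variants, whenever the privacy accounting treats all iterates as released.

**Theorem 3.2.** *Let $J$ be the largest integer with $640J^{3/2}2^J\delta\eta\le\Delta$. Suppose that*

$$
J\ge3,\qquad 2000J^2\eta\le G,\qquad d\ge64J(J+\log Q),\qquad 2048J\rho N\le2^Jd .
$$

*Consider a $\rho$-zCDP protocol with $Q$ public queries and $N$ clients of equal size. Suppose it returns a $(\delta,\eta)$-stationary point of $F=\bar\ell$ with probability at least $3/4$, whenever the losses are nonnegative and $G$-Lipschitz and $F(0)\le\Delta$. Then, for an absolute constant $c>0$,*

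$$
n\ \ge\ \frac{c}{J^{13/4}}\,G\sqrt{\frac{N\,d\,\Delta}{\rho\,\delta\,\eta^3}} .
$$

Since $J\le\log_2(\Delta/(\delta\eta))$, the requirement (3) with BN exceeds what is necessary without BN only by $\sqrt{d_{\rm eff}/d}$ and logarithms.

The proof, in Appendix D, hides about $\Delta/(\delta\eta)$ random vectors in a binary tree. Vectors at the same height share their coordinates, so each can have dimension $d/J$. A successful protocol must disclose a constant fraction of them through its queries.

**Proposition 3.3.** *Consider one BN channel with $\epsilon\le1$, records $z\in\{-1,1\}$, and loss $|az+b-z|$. Let $n$ be a multiple of 4 and let $\delta,\rho\le1/8$. Any $\rho$-zCDP algorithm that, on every dataset, returns $(\delta,1/6)$-stationary weights $(\alpha,\beta)$ with probability at least $3/4$ needs $n\ge1/(6\delta\sqrt\rho)$.*

This example satisfies Assumption 3.1 with constants independent of $\delta$ and $n$. The rate (3) is thus impossible for an algorithm that must publish the stationary weights, even with a trusted server.

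## 4 The DP-FoldBN algorithm

The algorithm rests on three observations.

**Noise in the statistics is a change of weights.** The network obtained from $w$ with offset $u$ is the exact BN network of the weights $P(w,u)=\Psi(\Theta(w,u))$. With $s=S(w,u)$, and $u^\mu$ the offsets of the means,

$$
P(w,u)=\Big(W,\ \alpha\,\frac{\sigma(s-u)}{\sigma(s)},\ \beta-\frac{\alpha\,u^\mu}{\sigma(s)}\Big). \tag{4}
$$

Fresh privacy noise of norm about $\delta$ therefore acts as randomized smoothing. It may switch any number of gates.

**Noise in the backward pass introduces no bias.** Backpropagation is linear in $\lambda$, so centered noise added at each layer remains centered in the final gradient.

**Control variates reduce sensitivity.** Estimating the statistics afresh to accuracy $\delta$ would put a term of order $m^2/\delta^2$ in $d_{\rm eff}$. Instead, we keep a public estimate $k^r$ of the statistics at an anchor $\theta^r$ and privatize differences from that anchor. This is the linear correction of [7], applied per record. The differences have size $O(\delta)$, which cancels the factor $1/\delta$. The error in $k^r$ may be much larger than $\delta$, because it too is absorbed by (4).

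**Algorithm 1: DP-FoldBN**

1. Set $k^0=\mathrm{Pass}(h(\theta^0;z);A\sqrt{2m},\nu_0)$ and $w^0=U(\theta^0,k^0)$.
2. For $r=0,\dots,R-1$:
   1. Set $w_0=w^r$ and $v_0=0$.
   2. For $t=0,\dots,E-1$:
      - Draw $\varsigma_t$ uniformly in $[0,1]$ and $p_t$ uniformly in the ball of radius $\delta/8$.
      - Set $x_t=w_t+\varsigma_tv_t+p_t$ and $s=\mathrm{Forward}_r(x_t,\nu_1)$.
      - Set $\hat\lambda=\mathrm{Pass}\big(\nabla_{s_l}\mathcal L(x_t,s,\hat\lambda;z),\ l=D,\dots,1;\ 2G,\nu_3\big)$.
      - Set $g_t=\mathrm{Pass}\big(\nabla_w\mathcal L(x_t,s,\hat\lambda;z);\ 2G,\nu_4\big)$.
      - Set $w_{t+1}=w_t+v_t$.
      - Let $v_{t+1}$ be the projection of $v_t-\gamma g_t$ on the ball of radius $\delta/(8E)$.
   3. Set $w^{r+1}=w_E$, $\ k^{r+1}=\mathrm{Forward}_r(w^{r+1},\nu_2)$, and $\theta^{r+1}=\Gamma(w^{r+1},k^{r+1})$.
3. Return $\hat\theta=\theta^{\hat r}$, with $\hat r$ uniform in $\{0,\dots,R-1\}$.

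Here $\mathrm{Forward}_r(x,\nu)$ returns

$$
s=k^r+\mathrm{Pass}\big(h_l(\Gamma(x,s);z)-h_l(\theta^r;z),\ l=1,\dots,D;\ \Lambda M\delta,\ \nu\big).
$$

Stage $l$ of the forward pass uses only earlier blocks of $s$, and stage $l$ of the backward pass uses only later blocks of $\hat\lambda$. An undefined derivative is replaced by zero. The updates of $w_t$ and $v_t$ are those of [14]. Clients keep no private state between passes, since $\theta^r$ is public.

## 5 Comparison of FL algorithms

Table 1 sets $G=\Delta=N=1$ and omits logarithms. Results stated for approximate DP are translated by identifying their privacy parameter with $\sqrt\rho$.

| Method | BN layers | Nonsmooth losses | Records needed for privacy |
|---|---|---|---|
| FedTAN [6], BN-SCAFFOLD [7] | yes | no | no privacy guarantee |
| Zhang et al. [15] (population risk) | no | yes | $d^{3/2}/(\sqrt\rho\,\delta\eta^2)$ |
| Kornowski et al. [16] (empirical risk) | no | yes | $d^{3/4}/\sqrt{\rho\delta\eta^3}$ |
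| **DP-FoldBN** | yes | yes | $\sqrt{d_{\rm eff}}/\sqrt{\rho\delta\eta^3}$ |
| **Lower bound, public queries** | no | yes | $\sqrt d/\sqrt{\rho\delta\eta^3}$ |

*Table 1: Guarantees for reaching a $(\delta,\eta)$-stationary point.*

For $m=0$, our upper bound is a direct combination of [14] with the Gaussian mechanism. The new results are that this rate is optimal and that it survives BN. Each step sends $d+4m$ numbers per client in $2D+1$ rounds.

## 6 Conclusions and discussion

The dependence that BN creates between records does not prevent private training. If the inference network is what is published, errors in the statistics can be absorbed by the affine parameters. Control variates then keep the privacy cost of the statistics at the same order, in $\delta$ and $\eta$, as that of the gradients. The resulting rate is optimal among protocols with public queries.

**Limitations.** The algorithm uses full passes over the data, and the guarantee concerns the empirical risk. As in FedTAN, the number of rounds per step grows with depth. Depth enters (3) through the network's size and the constants of Assumption 3.1. These constants can be large, and we do not show that the additional term in $d_{\rm eff}$ is necessary. Radii exceeding (2) are covered only at the cost of the largest radius that (2) allows. Theorem 3.2 does not address approximate DP or protocols that hide their iterates. We report no experiments.

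# Appendix

Appendix A lists the parameters of the algorithm, and Appendix B collects the lemmas. Appendices C, D and E prove Theorem 3.1, Theorem 3.2 and Proposition 3.3.

## A Parameter settings

Let $K\ge10A^3$ be the constant of Lemma B.3. Set

$$
\eta_0=\frac\eta{60},\quad R=\Big\lceil\frac{8\Delta}{\delta\eta_0}\Big\rceil,\quad E=\Big\lceil\frac{16G^2}{\eta_0^2}\Big\rceil,\quad T=RE,\quad \gamma=\frac{\delta}{8EG\sqrt{5E}},
$$

$$
\tau=\frac{\eta_0}{4KMG},\qquad Z=\sqrt{2\log(400mT)} .
$$

The noise levels are

$$
\nu_0=\frac{\tau}{4Z},\qquad
\nu_1=\frac1Z\min\Big\{\frac{\delta}{4K\sqrt{2m}},\frac\tau2\Big\},\qquad
\nu_2=\frac1Z\min\Big\{\frac{\delta\eta_0}{8G\sqrt{2m}},\frac{\tau}{4\sqrt R}\Big\},
$$

$$
\nu_3=\frac{G}{\Lambda MZ\sqrt{2m}},\qquad \nu_4=\frac G{\sqrt d}.
$$

Note that $\tau<\bar u$. Since $\delta\eta_0\le\Delta$, we also have $R\le9\Delta/(\delta\eta_0)$.

## B Fundamental Lemmas used in the proofs

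**Lemma B.1 (Standard facts).**

1. *If a $\rho$-zCDP mechanism is run on datasets differing in $j$ records, the Kullback–Leibler divergence between its output laws is at most $\rho j^2$* [23].
2. *Projected online gradient descent on the centered ball of radius $a$, started at $0$, satisfies $\sum_t\langle g_t,v_t-v\rangle\le\frac{a^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2$ for every $v$ in the ball* [24].
3. *If $\kappa$ is uniform on the unit sphere of $\mathbb R^{d'}$ and $y$ is fixed, then $\Pr(\langle\kappa,y\rangle>\|y\|/2)\le e^{-d'/8}$* [25].
4. *For any event $\mathcal E$, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))-\log2$.*

The next lemma is a case of the accounting in [20]. We include its short proof.

**Lemma B.2 (Privacy of passes).** *A sequence of passes with fixed parameters $(C,\nu)$ and adaptively chosen functions is $\rho$-zCDP, with $\rho=\frac{2N}{n^2}\sum_{\rm passes}C^2/\nu^2$.*

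*Proof.* Replace one record of one client. Given the past transcript, only the mean of that client's next message changes. Let $b_t$ be this change at stage $t$, divided by the standard deviation $\nu/\sqrt N$.

Along any transcript, the concatenated contribution of either record to a pass has norm at most $C$. Hence $\sum_t\|b_t\|^2\le\sum_{\rm passes}4NC^2/(n^2\nu^2)=2\rho$.

Under the second dataset, the likelihood ratio is $X=\exp\sum_t(\langle b_t,\mathsf g_t\rangle-\|b_t\|^2/2)$, where $\mathsf g_t$ is standard Gaussian given the past. For $a>1$,

$$
X^a\le e^{a(a-1)\rho}\exp\sum_t\big(a\langle b_t,\mathsf g_t\rangle-a^2\|b_t\|^2/2\big).
$$

The last exponential has expectation one. So the Rényi divergence of order $a$ is at most $a\rho$. ∎

**Lemma B.3 (Absorption of offsets).**

1. *For every $u$, the map $\Theta(\cdot,u)$ is a bijection with inverse $\theta\mapsto U(\theta,\bar h(\theta)+u)$. The pair $(w,u)$ is regular for almost every $w$.*
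2. *We have $\Phi=F\circ P$, and (4) holds. At a regular pair, $S$, $\Phi$ and $P$ are differentiable, and $F$ is differentiable at $P(w,u)$.*
3. *There is $K\ge10A^3$, polynomial in $A$, such that under Assumption 3.1, at regular pairs of a cell,*

$$
\|\partial_wP-I\|\le2KM\|u\|_\infty,\qquad\|\partial_uP\|\le K+KM\|u\|_\infty .
$$

*Proof.* (1) If $\theta=\Theta(w,u)$, then $S(w,u)=\bar h(\theta)+u$, so $w=U(\theta,\bar h(\theta)+u)$. Conversely, given $\theta$, put $s=\bar h(\theta)+u$ and $w=U(\theta,s)$. Then $\Gamma(w,s)=\theta$, so $s$ solves Eq. (1) and $\Theta(w,u)=\theta$.

Induction over layers shows that $S$ is locally Lipschitz, and hence so are $\Theta$, $\Phi$ and $P$. The inverse above is also locally Lipschitz, so it maps null sets to null sets. Rademacher's theorem gives the claim about regular pairs.

(2) Part 1 with offset zero gives $\Theta(P(w,u),0)=\Theta(w,u)$, so $\Phi=F\circ P$. Substituting $\bar h(\theta)=s-u$ in $\Psi$ gives (4). Differentiability at regular pairs follows from the chain rule, layer by layer. The pair $(P(w,u),0)$ is regular because it has the same folded parameters.

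(3) Write (4) as $P(w,u)=w+\chi(w,S(w,u),u)$. The map $\chi$ acts separately on each channel and vanishes when its last argument is zero.

The true statistics $s_j-u_j$ have $|\mu|\le A$ and $\sigma^2\ge\max\{\epsilon,A^{-2}\}$. On the segment from $s_j-u_j$ to $s_j$, the quantity $q-\mu^2$ changes by at most $4A\bar u<1/(2A^2)$. On that segment, therefore, $\sigma$ is given by the square root formula, $\sigma^2\ge1/(2A^2)$, and $|\mu|\le2A$.

The first and second derivatives of each channel of $\chi$ are thus bounded by a polynomial in $A$, for all offsets between $0$ and $u$. Since $\chi(\cdot,\cdot,0)=0$ and the Jacobians are block diagonal, a suitable $K$ satisfies

$$
\|\partial_u\chi\|\le K,\qquad\|\partial_{(w,s)}\chi\|\le K\|u\|_\infty .
$$

The chain rule and $\|\partial S\|\le M$ finish the proof. ∎

**Lemma B.4 (Noisy backpropagation).** *Let $(w,u)$ be regular and $s=S(w,u)$. The exact backward pass gives $\lambda=\nabla_u\Phi$, and the average of $\nabla_{(w,s)}\mathcal L$ at this $\lambda$ is $\nabla\Phi$. If the two backward passes are not shortened and have noises $\zeta$ and $\omega$, they return*

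$$
\hat\lambda=\lambda+(\partial_uS)^\top\zeta,\qquad g=\nabla_w\Phi+(\partial_wS)^\top\zeta+\omega .
$$

*Proof.* Let $H_w,H_s$ be the partial Jacobians of $\bar h\circ\Gamma$, and $\ell_w,\ell_s$ the partial gradients of $\bar\ell\circ\Gamma$. The matrix $H_s$ is strictly block triangular. Differentiating Eq. (1) gives

$$\partial_uS=(I-H_s)^{-1},\qquad \partial_wS=(I-H_s)^{-1}H_w .
$$

The passes compute $\hat\lambda=\ell_s+H_s^\top\hat\lambda+\zeta$ and $g=\ell_w+H_w^\top\hat\lambda+\omega$. Hence

$$
\hat\lambda=(\partial_uS)^\top(\ell_s+\zeta),\qquad g=\ell_w+(\partial_wS)^\top(\ell_s+\zeta)+\omega .
$$

When $\zeta=\omega=0$, these are the chain-rule expressions for $\nabla_u\Phi$ and $\nabla_w\Phi$. ∎

In particular, under Assumption 3.1, $\Phi$ is $G$-Lipschitz on each cell.

## C Proof of Theorem 3.1

### C.1 Privacy

We bound the sum in Lemma B.2. Below, $O_A$ hides polynomials in $A$. The definitions and (2) give

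$$
\tau^{-2}\le K^2M^2E,\qquad \frac{\delta^2}{\tau^2}=O_A(m),\qquad \frac{R\delta^2}{\tau^2}\le\frac{9\Delta\delta}{\eta_0}K^2M^2E=O_A(mE).
$$

The passes therefore contribute as follows.

| Pass | Number | $C^2/\nu^2$ |
|---|---|---|
| Initial | $1$ | $32A^2mZ^2/\tau^2=O_A(M^2Z^2mE)$ |
| Inner forward | $T$ | $\Lambda^2M^2Z^2\max\{32K^2m,\ 4\delta^2/\tau^2\}=O_A(\Lambda^2M^2Z^2m)$ |
| Anchor update | $R$ | $\Lambda^2M^2Z^2\max\{128mG^2/\eta_0^2,\ 16R\delta^2/\tau^2\}=O_A(\Lambda^2M^2Z^2mE)$ |
| Backward | $T$ | $8\Lambda^2M^2Z^2m$ |
| Gradient | $T$ | $4d$ |

The total is at most $4Td_{\rm eff}$ for a suitable $c_A$, which proves part 1.

### C.2 An ideal process

First run the algorithm without shortening any vector. Put $u^r=k^r-\bar h(\theta^r)$. Since $\theta^r=\Gamma(w^r,k^r)$, we have $\theta^r=\Theta(w^r,u^r)$.

A forward pass with noise $\xi$ solves $s=\bar h(\Gamma(x,s))+u^r+\xi$, so it returns $S(x,u^r+\xi)$. Consequently $u^0$ is the noise of the initial pass, and $u^{r+1}=u^r+\xi'_r$, where $\xi'_r$ is the noise of the anchor update. Each coordinate of $u^r$ is Gaussian with standard deviation at most $\tau/(2Z)$.

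Consider the coordinates of all the $u^r$ and $\xi'_r$, of the inner forward noises $\xi_t$, and of the backward noises $\zeta_t$. There are at most $10mT$ of them. With probability at least $1-20mTe^{-Z^2/2}=19/20$, none exceeds $Z$ standard deviations in absolute value. On this event,

$$
\|u^r\|_\infty,\ \|\xi_t\|_\infty\le\frac\tau2,\qquad
\|\xi_t\|\le\frac\delta{4K},\qquad
\|\xi'_r\|\le\frac{\delta\eta_0}{8G},\qquad
\|\zeta_t\|\le\frac G{\Lambda M}. \tag{5}
$$

Define the *ideal process* by omitting shortening and by zeroing every coordinate of $\xi_t$ or $\zeta_t$ that exceeds $Z$ standard deviations in absolute value. These noises remain independent and centered, with laws that do not depend on the data.

Until the end of Appendix C.4, we condition on values of $u^0$ and $(\xi'_r)$ for which (5) holds. They are independent of all other random choices. Define

$$
\tilde\Phi(w,u)=\mathbb E_{p,\xi}\,\Phi(w+p,u+\xi),\qquad V_r=\tilde\Phi(w^r,u^r)\ge0,\qquad\mathcal G_r=\|\nabla F(\Psi(\theta^r))\|_\delta,
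$$

where $p$ and $\xi$ are distributed as $p_t$ and the truncated $\xi_t$.

### C.3 One global step

**Lemma C.1.** *If $(w^r,u^r)$ is admissible, then no pass of global step $r$ exceeds its budget, and*

$$
\mathbb E_rV_{r+1}\le V_r-\frac\delta8(\mathcal G_r-3\eta_0). \tag{6}
$$

*Here $\mathbb E_r$ conditions on the start of that step. Moreover, $|V_j-\Phi(w^j,u^j)|\le\Delta$ for $j\in\{r,r+1\}$.*

*Proof.* Every pair used in this step, or in the definitions of $V_r$ and $V_{r+1}$, satisfies

$$
\|w-w^r\|\le\delta/4,\qquad\|u-u^r\|\le\delta/4,\qquad\|u\|_\infty\le\tau .
$$

These conditions define a convex subset of the cell. The last assertion follows because $\Phi$ is $G$-Lipschitz there and $G\delta\le\Delta$. Since $p_t$ has a density, Lemma B.3 shows that $(x_t,u^r+\xi_t)$ is almost surely regular.

*Budgets.* On the cell, $(w,u)\mapsto h(\Theta(w,u);z)$ is $2\Lambda M$-Lipschitz. The full vector of forward differences thus has norm at most $\Lambda M\delta$. By Lemma B.4 and (5), $\|\hat\lambda-\lambda\|\le G/\Lambda$. Therefore $\|\nabla_{(w,s)}\mathcal L(x_t,s,\hat\lambda;z)\|\le2G$ for every record.

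*Descent.* Let $\nabla_t=\nabla_w\Phi(x_t,u^r+\xi_t)$. Conditionally on the past, $x_t$ and $\xi_t$, Lemma B.4 gives

$$
\mathbb E g_t=\nabla_t,\qquad\mathbb E\|g_t-\nabla_t\|^2\le2G^2,\qquad\mathbb E\|g_t\|^2\le5G^2 .
$$

For fixed $\xi$ and almost every $p$, Fubini's theorem shows that almost every point of the segment from $w_t+p$ to $w_{t+1}+p$ is regular with offset $u^r+\xi$. Integrating along the segment and averaging over $p$ and $\xi$ yields

$$
\tilde\Phi(w_{t+1},u^r)-\tilde\Phi(w_t,u^r)=\mathbb E[\langle g_t,v_t\rangle\mid\text{past}].
$$

Apply Lemma B.1(2) with $a=\delta/(8E)$ and with $v$ of norm $a$ opposite to $\sum_tg_t$. The $g_t-\nabla_t$ are martingale differences, so $\mathbb E_r\|\sum_t(g_t-\nabla_t)\|\le G\sqrt{2E}$. Writing $\bar\nabla=\frac1E\sum_t\nabla_t$, we get

$$
\mathbb E_r\tilde\Phi(w^{r+1},u^r)-V_r
\le-aE\,\mathbb E_r\|\bar\nabla\|+aG\sqrt E(\sqrt2+\sqrt5)
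\le-\frac\delta8\big(\mathbb E_r\|\bar\nabla\|-\eta_0\big).
$$

Replacing $u^r$ by $u^{r+1}$ on the left costs at most $G\|\xi'_r\|\le\delta\eta_0/8$.

*Return to the true objective.* Let $P_t=P(x_t,u^r+\xi_t)$. By Lemma B.3 and the definition of $\tau$,

$$
\|\partial_wP-I\|\le\frac{\eta_0}{2G}\le\frac12,\qquad\|\partial_uP\|\le K+\frac14 .
$$

Since $P(w^r,u^r)=\Psi(\theta^r)$, it follows that

$$
\|P_t-\Psi(\theta^r)\|\le\frac32\cdot\frac\delta4+\Big(K+\frac14\Big)\frac\delta{4K}<\delta .
$$

The chain rule gives $\nabla_t=(\partial_wP)^\top\nabla F(P_t)$. As $\|\nabla_t\|\le G$, we obtain $\|\nabla F(P_t)\|\le2G$ and then $\|\nabla_t-\nabla F(P_t)\|\le\eta_0$. Hence $\mathcal G_r\le\|\bar\nabla\|+\eta_0$ almost surely, and (6) follows. ∎

### C.4 Summation

The pair $(w^0,u^0)$ is admissible because $\Phi(w^0,u^0)=\bar\ell(\theta^0)\le\Delta$. Thus the initial pass respects its budget, and $V_0\le2\Delta$.

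Let $r^*$ be the first index with $V_r>60\Delta$. By induction and the last assertion of Lemma C.1, $(w^r,u^r)$ is admissible for all $r<r^*$. Summing (6) up to $R\wedge r^*$ gives

$$
\mathbb EV_{R\wedge r^*}+\frac\delta8\,\mathbb E\sum_{r<R\wedge r^*}\mathcal G_r\le2\Delta+\frac38\delta\eta_0R\le6\Delta .
$$

Both terms on the left are nonnegative. By Markov's inequality,

$$
\Pr(r^*\le R)\le\frac1{10},\qquad
\Pr(\hat r<r^*,\ \mathcal G_{\hat r}>\eta)\le\frac{48\Delta}{\delta R\eta}\le\frac1{10}.
$$

Now remove the conditioning. If the noise event of Appendix C.2 holds and $r^*>R$, nothing is truncated or shortened, so the actual and ideal processes coincide. The total failure probability is at most $1/20+1/10+1/10=1/4$.

For $m=0$, the same proof applies with all offsets and statistics passes deleted. ∎

## D Proof of Theorem 3.2

The notation introduced in this appendix is local to it.

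### D.1 The hard function

Let $d'=\lfloor d/J\rfloor$, so that $d'\ge d/(2J)\ge32(J+\log Q)$. Split $y\in\mathbb R^d$ into blocks $y_1,\dots,y_J\in\mathbb R^{d'}$, ignoring any remaining coordinates. Put

$$
r_i=10\cdot2^i,\qquad V_i=160J\,2^i,\qquad\text{so that }V_{i-1}=8Jr_i .
$$

Take a complete binary tree of height $J$. Give each internal node $v$ an independent uniform unit vector $\kappa_v\in\mathbb R^{d'}$, called its *key*.

At a leaf, set $f_v=0$. At a node $v$ of height $i\ge1$, with children $v0$ and $v1$, write $r=r_i$ and $V=V_{i-1}$. Define

$$
e_v(y)=\min\{\|y_i-r\kappa_v\|,\,4r\},
$$

$$
f_v=\max\Big\{\underbrace{V+f_{v0}-80J(0.8r-e_v)_+}_{\rm I},\ \ \underbrace{V+e_v-90J(0.3r-e_v)_+}_{\rm II},\ \ \underbrace{f_{v1}}_{\rm III}\Big\}.
$$

By induction, $0\le f_v\le V_i$, the function $f_v$ depends only on $y_1,\dots,y_i$, and it is $91J$-Lipschitz in each block. Thus $f_{\rm root}$ is $100J^{3/2}$-Lipschitz.

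Let $B=\{y:\|y_i\|\le2r_i\text{ for all }i\}$, and set

$$
f=f_{\rm root}+400J^{3/2}\operatorname{dist}(\cdot,B).
$$

Then $f$ is nonnegative and $500J^{3/2}$-Lipschitz, and $f(0)\le V_J$.

**Lemma D.1.** *If $y$ is $(1,\frac1{4\sqrt J})$-stationary for $f$, then $f_{\rm root}(y)\le100J^{3/2}$.*

*Proof.* Throughout, $y'$ satisfies $\|y'-y\|\le1$. All the functions involved have one-sided directional derivatives.

*Far from $B$.* Suppose $L=\operatorname{dist}(y,B)\ge4$, and let $\pi$ be the projection of $y$ on $B$. Convexity gives

$$
\langle\nabla\operatorname{dist}(y',B),\pi-y\rangle\le-\operatorname{dist}(y',B)+1\le-L+2\le-L/2 .
$$

At every $y'$, the function $f$ therefore decreases at rate at least $100J^{3/2}$ in the unit direction $(\pi-y)/L$. This contradicts stationarity.

Hence $L<4$. Since $r_i\ge20$, we have $\|y'_i-r_i\kappa_v\|<3r_i+5<4r_i$, so the cap in $e_v$ is never reached at $y'$.

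*Active terms.* We record when each term can attain the maximum defining $f_v$.

- Term I requires $e_v>0.7r$ and $f_{v0}>0$. Indeed, it is negative if $e_v<0.3r$. If $e_v\ge0.3r$, term II exceeds $V$, whereas term I is at most $V$ when $e_v\le0.7r$ or $f_{v0}=0$.
- Term II requires $e_v>0.2r$, since otherwise it is negative.
- Term III requires $e_v<0.3r$, since otherwise term II exceeds $V\ge f_{v1}$.

*A common descent direction.* Define a direction $b_v$ recursively, using only $y$. Its block $i$ is the unit vector from $y_i$ toward $r\kappa_v$, or zero if these points coincide. Its lower blocks are those of $b_{v0}$ if $e_v(y)\ge r/2$, and those of $b_{v1}$ otherwise.

We claim that whenever $f_v(y')>0$, the derivative of $f_v$ at $y'$ along $b_v$ is at most $-1/2$. At leaves there is nothing to prove. At an internal node it suffices to check each active term. If $e_v(y')>0.2r\ge4$, the vectors $r\kappa_v-y_i$ and $r\kappa_v-y'_i$ make an angle of at most $\arcsin(1/4)$. So $e_v$ decreases at rate at least $1/2$.

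- Term II has slope at least one in $e_v$, which gives the claim.
- If term I is active, then $e_v(y)>0.7r-1>r/2$. The induction hypothesis applies to $f_{v0}$, and the term is nondecreasing in $e_v$.
- If term III is active, then $e_v(y)<0.3r+1<r/2$ and $f_{v1}(y')>0$. The induction hypothesis applies to $f_{v1}$.

The direction $b_{\rm root}$ does not increase $\operatorname{dist}(\cdot,B)$ at $y'$. Indeed, if $\|y'_i\|\ge2r_i$, then

$$
\langle y'_i/\|y'_i\|,\ r_i\kappa_v-y_i\rangle\le r_i-2r_i+1<0 .
$$

Finally, $\|b_{\rm root}\|\le\sqrt J$. If $f_{\rm root}$ were positive at every $y'$, we would have $\|\nabla f(y)\|_1\ge1/(2\sqrt J)$, where the subscript is the Goldstein radius. So $f_{\rm root}$ vanishes at some $y'$, and its Lipschitz bound proves the lemma. ∎

### D.2 A successful protocol discloses many keys

For a node $v$ of height $i\ge1$, say that a query $y$:

- *hits* $v$ if $\langle\kappa_v,y_i\rangle>\|y_i\|/2$;
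- *unlocks* $v$ if $f_{v0}(y)\le4r_i$.

If $y$ does not hit $v$, then $e_v(y)\ge\frac{\sqrt3}2r_i>0.8r_i$. In a neighborhood of such a $y$,

$$
f_v=V_{i-1}+\max\{f_{v0},e_v\}. \tag{7}
$$

**Lemma D.2.** *For any procedure making at most $Q$ local queries to $f$, with probability at least $3/4$ every node that is hit is also unlocked.*

*Proof.* Fix $v$, all other keys, and all random choices of the procedure. Let $f^{(v)}$ be obtained by replacing $f_v$ with $V_{i-1}+f_{v0}$ in the construction. It does not depend on $\kappa_v$.

By (7) and $e_v\le4r_i$, the functions $f$ and $f^{(v)}$ agree near any query that neither hits nor unlocks $v$. The two runs therefore make the same queries, up to and including the first that hits or unlocks $v$.

If $v$ is hit but never unlocked in the run on $f$, it is thus hit in the run on $f^{(v)}$. The queries of the latter run are independent of $\kappa_v$. By Lemma B.1(3), this has probability at most $Qe^{-d'/8}$. A union bound over nodes gives $2^JQe^{-d'/8}\le1/4$. ∎

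**Lemma D.3.** *Suppose that every hit node is unlocked and that some query has $f_{\rm root}\le100J^{3/2}$. Then at least $2^{J-2}$ nodes are hit.*

*Proof.* Let $\lambda_v$ be the least value of $f_v$ over the queries, and let $H_v$ be the number of hit nodes in the subtree of $v$. With $c_i=(1-\frac1{2J})^i\ge\frac12$, we show by induction on the height $i$ that

$$
H_v+1\ge c_i\,(V_i-\lambda_v)/V_0 .
$$

At a leaf this is an equality. At an internal node write $V=V_{i-1}$.

If $v$ is never hit, (7) gives $\lambda_{v0}\le\lambda_v-V$. Hence $H_v+1\ge c_{i-1}(2V-\lambda_v)/V_0$, which suffices.

If $v$ is hit, it is unlocked, so $\lambda_{v0}\le4r_i=V/(2J)$. Also $\lambda_{v1}\le\min\{\lambda_v,V\}$. Therefore

$$
H_v+1=(H_{v0}+1)+(H_{v1}+1)\ge\frac{c_iV+c_{i-1}(V-\lambda_{v1})}{V_0}\ge\frac{c_i(2V-\lambda_v)}{V_0}.
$$

At the root this gives $H_{\rm root}\ge2^{J-1}-\frac5{16}\sqrt J-1$, which is at least $2^{J-2}$ for $J\ge3$. ∎

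### D.3 The cost in privacy

Let $F(w)=4\sqrt J\,\eta\delta\,f(w/\delta)$. Then $F(0)\le\Delta$, and $F$ is $2000J^2\eta$-Lipschitz. If $w$ is $(\delta,\eta)$-stationary for $F$, then $w/\delta$ is $(1,\frac1{4\sqrt J})$-stationary for $f$.

Put $n_1=\lceil2000J^2\eta n/G\rceil\le n$. Give $n_1$ records the loss $(n/n_1)F$, and give all other records loss zero. Every loss is nonnegative and $G$-Lipschitz, and their average is $F$. Spread the nonzero records evenly, so that client $i$ has $j_i\le n_1/N+1$ of them.

Let $\mathbb P$ be the joint law of the keys and the transcript. Let $\mathbb Q$ be their joint law when the protocol is instead run on the all-zero dataset. Let $\mathcal E$ be the event that the public queries, divided by $\delta$, hit at least $2^{J-2}$ nodes.

*Lower bound on the divergence.* The protocol succeeds with probability at least $3/4$. Lemmas D.1–D.3 thus give $\mathbb P(\mathcal E)\ge1/2$.

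Under $\mathbb Q$, the keys are independent of each other and of the transcript. A union bound over subsets of nodes gives

$$
\mathbb Q(\mathcal E)\le2^{2^J}\big(Qe^{-d'/8}\big)^{2^{J-2}}=\big(16Qe^{-d'/8}\big)^{2^{J-2}}\le e^{-2^Jd'/64}.
$$

By Lemma B.1(4),

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac{2^Jd'}{128}-\log2\ge\frac{2^Jd}{512J}. \tag{8}
$$

*Upper bound on the divergence.* Fix the keys. Clients have independent private randomness. Given the past transcript, the law of a client's next message therefore depends only on its own data.

By the chain rule, the divergence between the two transcript laws is a sum of conditional divergences, one per message. The terms belonging to client $i$ sum to the divergence obtained by zeroing only that client's records. By Lemma B.1(1), this is at most $\rho j_i^2$. Averaging over the keys,

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\rho\sum_ij_i^2\le\rho\,n_1(n_1/N+1). \tag{9}
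$$

*Conclusion.* Let $X=2^Jd/(512J\rho)$. By hypothesis $X\ge4N$. Equations (8) and (9) give $n_1(n_1/N+1)\ge X$. This forces $n_1>N$, and then $n_1\ge\sqrt{NX/2}$.

Since $n_1\ge2$, we also have $n_1\le4000J^2\eta n/G$. Hence

$$
n\ge\frac{G}{4000J^2\eta}\sqrt{\frac{N\,2^Jd}{1024J\rho}} .
$$

The maximality of $J$ gives $2^J\ge c'\Delta/(J^{3/2}\delta\eta)$ for an absolute constant $c'>0$, which proves the theorem. ∎

## E Proof of Proposition 3.3

Suppose a fraction $p\in[1/4,3/4]$ of the records equal $1$. Then $\mu=2p-1$ and $\sigma^2=1-\mu^2+\epsilon\in[3/4,2]$. The objective is

$$
F=p|r_+|+(1-p)|r_-|,\qquad r_\pm=\alpha\,\frac{\pm1-\mu}{\sigma}+\beta\mp1 .
$$

The gradients of the affine functions $r_\pm$ have norm at most $2$. Their determinant has absolute value $2/\sigma\ge\sqrt2$.

Suppose $r_+$ has no zero within distance $\delta$ of $(\alpha,\beta)$. Every convex combination of gradients of $F$ in that ball then has the form $\pm p\nabla r_++t\nabla r_-$. Its norm is at least $p\sqrt2/2>1/6$. The same argument applies to $r_-$.

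At a $(\delta,1/6)$-stationary point, therefore, $|r_\pm|\le2\delta$, and so

$$
|\beta-\mu|=|pr_++(1-p)r_-|\le2\delta .
$$

Take a dataset with $p=1/4$, and form a second one by changing $j=\lfloor2\delta n\rfloor+1\le n/2$ records from $-1$ to $1$. Their means differ by more than $4\delta$, so their sets of stationary weights are disjoint.

The two output laws thus have total variation distance at least $1/2$. Pinsker's inequality and Lemma B.1(1) give $\rho j^2\ge1/2$. Since $\rho\le1/8$,

$$
2\delta n\ge\frac1{\sqrt{2\rho}}-1\ge\frac1{2\sqrt{2\rho}},
$$

and hence $n\ge1/(6\delta\sqrt\rho)$. ∎
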